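\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ot}{\leftarrow}
\newcommand{\opnorm}[1]{\|#1\|_{\textup{op}}}
\newcommand{\Lzo}{L_{\textup{0-1}}}
\newcommand{\kh}{\kappa^{\textup{hidden}}}
\newcommand{\kj}{\kappa^{\textup{jacobian}}}
\newcommand{\sphi}{\bar{\sigma}_\phi}
\newcommand{\hW}{\widehat{W}}
\newcommand{\tW}{\widetilde{W}}
\newcommand{\hh}{\hat{h}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}

\title{Data-dependent Generalization of Deep Neural Networks\\ via Sketch Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wei and Ma bounded the test error of a deep network with smooth activations by a polynomial in its hidden layer norms and interlayer Jacobian norms, measured on the training set alone. Their proof builds a Lipschitz augmentation of the loss and covers it as a computational graph. Their later all-layer margin argument is simpler, but loses the $(2,1)$ matrix norm of the original bound. We give a short, elementary proof of the full theorem. We replace the weights by a random sparse sketch, and let the sketch certify an example when every network consistent with it classifies the example correctly. A misclassified example is then rarely certified, whatever the Jacobians there may be, and a single induction shows that a training example usually is. A union bound over sketches finishes the proof. The only outside tools are Taylor's theorem and the inequalities of Markov and Hoeffding. The same argument improves the rate from $1/\sqrt{n}$ to $1/n$, with the complexity measure squared.
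\end{abstract}

\section{Introduction}

Norm-based generalization bounds for deep networks usually pay for a worst-case Lipschitz constant, a product of weight norms which can be exponential in the depth~\citep{bartlett2017}. \citet{wei2019} showed that, for smooth activations, this product can be traded for quantities observed on the training set. Their proof multiplies the loss by a soft indicator for every hidden layer and every interlayer Jacobian. It shows that the result is Lipschitz in each intermediate variable, covers it with a general theorem on computational graphs, and ends with Dudley's entropy integral.

The simplest route we know to a bound of this kind is the all-layer margin of \citet{wei2020}. That route still needs a surrogate loss, a generalization theorem for smooth losses, and control of the network's smoothness around each training example. It also puts a larger matrix norm in the leading term, so it does not recover the earlier theorem.

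In this paper we derive the main theorem of \citet{wei2019}, with all of its coefficients, from three short lemmas. The full statement is Theorem~\ref{thm:main}, and the following special case conveys its form. Consider a network $F$ with weight matrices $W_1,\dots,W_r$ whose activation has an $O(1)$-Lipschitz derivative. Suppose that on the $n$ training examples its margin is at least $\gamma>0$, its inputs and hidden layers have norm at most $t\ge1$, and its interlayer Jacobians have operator norm at most $\sigma\ge1$.

\begin{theorem}[Simplified version of Theorem~\ref{thm:main}]\label{thm:simple}
With probability at least $1-\delta$, every such network has test error
$\widetilde O\big((C_0^2+r+\log(1/\delta))/n\big)$, where
\[
C_0\triangleq\Big(\frac{\sigma}{\gamma}+r^3\sigma^2\Big)\,t\,\Big(1+\sum_i\|W_i^\top\|_{2,1}^{2/3}\Big)^{3/2}
+r^2\sigma\Big(1+\sum_i\|W_i\|_{1,1}^{2/3}\Big)^{3/2}.
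\]
\end{theorem}

A probability is at most its square root, so the rate $C_0/\sqrt n$ of \citet{wei2019} follows.

The obstacle in any proof is that nothing is known about the Jacobians at test points. A compressed copy of $F$ may agree with $F$ on the training set and generalize well, while $F$ itself fails on test points where it is unstable. We avoid comparing the outputs of the two networks at test points. We treat the compressed weights as partial information about $F$, and ask on which examples this information \emph{proves} that $F$ is correct. As long as the information is accurate, it cannot prove this at an example where $F$ is wrong.

The proof has three steps. 1) A classifier generalizes if a random set from a small family tends to contain each training example and to exclude each mistake (Lemma~\ref{lem:occam}). 2) The weights have a short random sketch which is accurate at any given input with probability $3/4$ (Lemma~\ref{lem:sketch}). 3) An accurate sketch proves correctness at a training example (Lemma~\ref{lem:stable}). Only the last step involves Jacobians, and only those of the unperturbed network. We never estimate how a product of Jacobians changes under perturbation, and we use neither Rademacher complexity nor chaining.

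\section{Related Work}

The closest work is the all-layer margin of \citet{wei2020}, which measures the smallest simultaneous perturbation of the layers that causes a mistake. We owe to it the idea of demanding correctness under all small perturbations at once. Their proof covers the class of all-layer margins, applies a theorem of \citet{srebro2010} to a smooth surrogate loss, and then bounds the all-layer margin from below. Their Theorem~3.1 already gives rates faster than $1/\sqrt n$, and it uses moments over the training set where we use maxima. However, it covers each layer in operator norm. For width $d$ and reference matrices $A_i,B_i$, it therefore charges $\min\{\sqrt d\,\|W_i-A_i\|_F,\|W_i-B_i\|_{1,1}\}$ where \citet{wei2019} charge $\|(W_i-A_i)^\top\|_{2,1}$. The former is larger by a factor $\sqrt d$ when both differences consist of one constant row. Operator norm covers cannot avoid this loss, because the $(2,1)$ ball contains a $d$-dimensional Euclidean ball.

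Among other data-dependent analyses, \citet{arora2018} bound the error of a compressed network rather than the original. \citet{nagarajan2019} and \citet{ledent2021} treat relu networks, and their Jacobian-based bounds involve inverse preactivations. More recently, \citet{shamir2026} used random compression to obtain width-independent bounds under Frobenius norm constraints; these retain the product of operator norms.

Several of our ingredients are standard. The random matrix in Lemma~\ref{lem:sketch} is a row-weighted variant of the sketch of \citet{daniely2019}, in the tradition of Maurey's sampling argument~\citep{pisier1981}. The allocation of accuracy across layers and the final union bound over scales follow \citet{bartlett2017}. Approximating each matrix twice, once in each norm, comes from \citet{wei2019}. Lemma~\ref{lem:occam} combines Occam's razor~\citep{blumer1987} with random approximation~\citep{schapire1998} and the median trick, which \citet{daniely2019} also use. Requiring agreement among all consistent hypotheses is familiar from selective classification~\citep{elyaniv2010}, and Lemma~\ref{lem:stable} uses the classical variation of constants formula for difference equations. Our contribution is the certificate of Definition~\ref{def:sketch} and its analysis, which allow these tools to replace the augmentation.

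\section{Notation}

The training set consists of $n$ independent examples $(x,y)$ from a distribution $P$. We write $\|\cdot\|$ for the Euclidean norm. For a matrix $M$, $\|M^\top\|_{2,1}$ is the sum of the Euclidean norms of the rows of $M$, and $\|M\|_{1,1}$ is the sum of the absolute values of its entries. Logarithms are natural unless a base is shown. The notation $\widetilde O$ hides factors polylogarithmic in $n$, in the dimensions, and in the parameters of the bound.

Weights $W=(W_1,\dots,W_r)$, of fixed shapes with all dimensions at most $d$, define a network with $q\triangleq 2r-1$ layers:
\[
h_0=x,\qquad h_{2i-1}=W_ih_{2i-2},\qquad h_{2i}=\phi(h_{2i-1}),\qquad F_W(x)=h_q .
\]
Let $Q_{k\ot k}$ be the Jacobian of layer $k$ on input $x$. It equals $W_i$ for $k=2i-1$ and $D\phi(h_{k-1})$ for even $k$. Put $Q_{m\ot k}\triangleq Q_{m\ot m}\cdots Q_{k\ot k}$ for $k\le m$, and $Q_{k-1\ot k}\triangleq I$. We assume throughout that $\phi$ has a $\sphi$-Lipschitz derivative, so that Taylor's theorem gives
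\begin{equation}\label{eq:taylor}
\|\phi(u)-\phi(h)-D\phi(h)(u-h)\|\le\tfrac12\sphi\|u-h\|^2 .
\end{equation}
The margin of $F$ at $(x,y)$ is $F(x)_y-\max_{y'\ne y}F(x)_{y'}$. An example is a \emph{mistake} of $F$ if its margin is at most $0$, and $\Lzo(F)$ is the $P$-probability of a mistake.

\section{Overview of Main Results and Proof Techniques}\label{sec:overview}

All of the statistics in the proof is contained in the following lemma, proved in Section~\ref{app:occam}.

\begin{lemma}[Occam's razor for random sets]\label{lem:occam}
Fix a finite family $\cG$ of measurable sets of examples, and let $N\triangleq\lceil 8\log(4n)\rceil$. With probability at least $1-\delta$ over the training set, the following holds for all classifiers $F$. If there is a distribution over sets $G\in\cG$ such that
\begin{enumerate}
\item $\Pr_G[(x,y)\in G]\ge 3/4$ for every training example $(x,y)$, and
\item $\Pr_G[(x,y)\in G]\le 1/4$ for every mistake $(x,y)$ of $F$,
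\end{enumerate}
then $\Lzo(F)\le 2\big(N\log|\cG|+\log(1/\delta)\big)/n$.
\end{lemma}

The distribution of $G$ may depend on both $F$ and the training set. Only the family $\cG$ must be fixed in advance.

A first attempt is to draw a sparse approximation $\hW$ of $W$ and let $G$ be the set of examples that $F_{\hW}$ classifies correctly. Condition~2 can then fail: at a mistake with huge Jacobians, a tiny change of weights may correct the prediction. We instead let $G$ contain an example only if \emph{all} weights $V$ close to the approximation classify it correctly. With probability $3/4$ the true weights $W$ are among these $V$, which gives condition~2 immediately.

It remains to say what ``close'' means. A $(2,1)$ norm bound lets a sparse matrix $\hW_i$ approximate $W_i$ on any one vector, though not on all vectors at once. We use it on the vector $\hh$ that enters the $i$-th matrix of $F_{\hW}$. The network $F_V$ feeds a slightly different vector $v$ into that layer, and
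\begin{equation}\label{eq:split}
(V_i-W_i)v=(V_i-W_i)\hh+(V_i-W_i)(v-\hh).
\end{equation}
At a training example $v-\hh$ will already be small, so a coarse operator norm bound on $V_i-W_i$ is enough for the second term. A second sparse matrix $\tW_i$, obtained from the $(1,1)$ norm, supplies this bound. The two terms of~\eqref{eq:split} give rise to the two terms of the theorem.

\section{Sketching of Weight Matrices}\label{sec:sketch}

Fix reference matrices $\{A_i\},\{B_i\}$ and positive numbers $\alpha_i,\beta_i,a_i,b_i$ for $1\le i\le r$. The numbers $\alpha_i,\beta_i$ specify how accurately layer $i$ must be described, and $a_i,b_i$ will bound its norms.

\begin{definition}[Sketches and certificates]\label{def:sketch}
A \emph{sketch} is a pair $S=(\hW,\tW)$ of weight sequences. Given an input $x$, let $\hh_k$ be the layers of $F_{\hW}$ on $x$. For weights $V$, define
\[
\epsilon_i(V)\triangleq\frac{\|(V_i-\hW_i)\hh_{2i-2}\|}{\|\hh_{2i-2}\|},\qquad
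\eta_i(V)\triangleq\opnorm{V_i-\tW_i},
\]
where $0/0=0$. We call $V$ \emph{consistent} with $S$ at $x$ if
\begin{equation}\label{eq:consistent}
\sum_{i=1}^r\big(\alpha_i\epsilon_i(V)+\beta_i\eta_i(V)\big)\le\frac1{16}.
\end{equation}
The sketch \emph{certifies} $(x,y)$ if $F_V$ has positive margin at $(x,y)$ for every $V$ consistent with $S$ at $x$. We write $G_S$ for the set of certified examples.\footnote{This set is open, hence measurable. An example lies outside it exactly when some $(V,\epsilon)$ in the compact set $\{\epsilon\ge0,\ \sum_i(\alpha_i\epsilon_i+\beta_i\eta_i(V))\le 1/16\}$ has nonpositive margin and satisfies $\|(V_i-\hW_i)\hh_{2i-2}\|\le\epsilon_i\|\hh_{2i-2}\|$ for all $i$. These conditions are closed in $(x,V,\epsilon)$.}
\end{definition}

The number of sketches we need is governed by
\begin{equation}\label{eq:C}
C(\alpha,\beta,a,b)\triangleq\Big(\sum_{i=1}^r(\alpha_ia_i)^{2/3}+(\beta_ib_i)^{2/3}\Big)^{3/2}.
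\end{equation}

\begin{lemma}[Sketching]\label{lem:sketch}
Let $C=C(\alpha,\beta,a,b)$. There is a set $\cS$ of sketches with
\[
\log|\cS|\le(2^{14}C^2+2r)\log(3d^3)
\]
and the following property. For every $W$ with $\|(W_i-A_i)^\top\|_{2,1}\le a_i$ and $\|W_i-B_i\|_{1,1}\le b_i$ for all $i$, there is a random sketch $S\in\cS$ such that, for every input $x$,
\[
\Pr_S[\,W\text{ is consistent with }S\text{ at }x\,]\ge 3/4 .
\]
\end{lemma}

The proof, in Section~\ref{app:sketch}, samples entries to form $\hW$ and rounds entries to form $\tW$. It makes no reference to the data.

\section{Stability of Consistent Networks}\label{sec:stable}

We next determine how large $\alpha_i$ and $\beta_i$ must be. Call positive numbers $\gamma$, $\{t_i\}_{0\le i<r}$, $\{\sigma_{m\ot k}\}_{1\le k\le m\le q}$ \emph{valid} for $W$ at $(x,y)$ if, on that example, $F_W$ has margin at least $\gamma$ and
\[
\|h_{2i}\|\le t_i,\qquad \opnorm{Q_{m\ot k}}\le\sigma_{m\ot k}.
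\]
Set $\sigma_{k-1\ot k}\triangleq1$. For a slack parameter $\xi\ge0$, define
\begin{align}
K_k&\triangleq\sum_{j=1}^{k}\sum_{m=k}^{q}\frac{\sigma_{m\ot k+1}\,\sigma_{k-1\ot j}}{\sigma_{m\ot j}},
\qquad\qquad \kj_i\triangleq K_{2i-1},\label{eq:K}\\
\kh_i&\triangleq\xi+\frac{\sigma_{q\ot 2i}}{\gamma}
+\sum_{l=i}^{r-1}\Big(\frac{\sigma_{2l\ot 2i}}{t_l}+\sphi K_{2l}\,\sigma_{2l-1\ot 2i}\Big).\label{eq:kh}
\end{align}

\begin{lemma}[Stability]\label{lem:stable}
Let $(\gamma,t,\sigma)$ be valid for $W$ at $(x,y)$, and suppose $\alpha_i\ge\kh_it_{i-1}$ and $\beta_i\ge\kj_i$ for all $i$. If $W$ is consistent with a sketch $S$ at $x$, then $S$ certifies $(x,y)$.
\end{lemma}

The proof, in Section~\ref{app:stable}, linearizes around the forward pass of $W$. It treats the Taylor remainders and the second term of~\eqref{eq:split} as additional errors, which the factors $K_k$ absorb.

\section{Application to Neural Networks}\label{sec:main}

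Combining the three lemmas gives the main theorem. The proof is in Section~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let $\phi$ have a $\sphi$-Lipschitz derivative, and fix $\{A_i\}$, $\{B_i\}$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the following holds simultaneously for all weights $W$, all $(\gamma,t,\sigma)$ valid for $W$ at every training example, all $\xi\ge0$, and all positive $a_i\ge\|(W_i-A_i)^\top\|_{2,1}$ and $b_i\ge\|W_i-B_i\|_{1,1}$:
\begin{equation}\label{eq:fast}
\Lzo(F_W)\le O\left(\frac{(C^2+r)\log(2d)\log(2n)+r\log\log\Lambda+\log(1/\delta)}{n}\right).
\end{equation}
Here the implied constant is universal,
\[
C\triangleq\Big(\sum_{i=1}^r(\kh_ia_it_{i-1})^{2/3}+(\kj_ib_i)^{2/3}\Big)^{3/2},
\]
and $\Lambda\ge4$ is any number such that all of $\kh_it_{i-1},\kj_i,a_i,b_i$ lie in $[1/\Lambda,\Lambda]$. In particular, for $\delta\le1/2$,
\begin{equation}\label{eq:slow}
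\Lzo(F_W)\le\widetilde O\left(\frac{C}{\sqrt n}+r\sqrt{\frac{\log(1/\delta)}{n}}\right).
\end{equation}
\end{theorem}

To recover Theorem~7.1 of \citet{wei2019}, take $\xi=\mathrm{poly}(r)^{-1}$ and let $\gamma$ be the smallest training margin. Let $a_i,b_i$ be the matrix norms plus $\xi$, and let $t_i,\sigma_{m\ot k}$ be the maxima over the training set plus $\xi$. Our $\kj_i$ is then theirs. So is $\kh_i$, since substituting~\eqref{eq:K} with $k=2l$ gives
\[
\sum_{l=i}^{r-1}\sphi K_{2l}\,\sigma_{2l-1\ot 2i}
=\sum_{1\le j\le m\le q}\ \sum_{\substack{k=\max\{2i,j\}\\ k\text{ even}}}^{m}
\frac{\sphi\,\sigma_{m\ot k+1}\,\sigma_{k-1\ot 2i}\,\sigma_{k-1\ot j}}{\sigma_{m\ot j}} .
\]
We have $\kh_it_{i-1}\ge\xi^2$, $a_i,b_i\ge\xi$ and $\kj_i\ge1/\sigma_{2i-1\ot 2i-1}$, so $\Lambda$ can be taken polynomial in the parameters of the bound. Thus~\eqref{eq:slow} is their bound. Their further assumption that $\phi$ is $1$-Lipschitz is not needed.

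\section{Conclusion}

The data-dependent bound of \citet{wei2019} follows from a variance computation, one induction over the layers, and Occam's razor. The simplification comes from asking a sketch to certify predictions, which removes the need to understand the network at test points. It would be interesting to know whether the $(1,1)$ norm, which enters only through the second term of~\eqref{eq:split}, can be removed by an equally short argument.

\appendix

\section{Missing Proofs for Section~\ref{sec:main}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each $p\in\mathbb{Z}^{4r}$ specifies parameters $(\alpha,\beta,a',b')=(2^{p_1},\dots,2^{p_{4r}})$, and hence a set $\cS_p$ from Lemma~\ref{lem:sketch}. Apply Lemma~\ref{lem:occam} to the family $\{G_S:S\in\cS_p\}$ with failure probability
\[
\delta_p\triangleq\delta\prod_{j=1}^{4r}\frac{1}{3(1+|p_j|)^2}.
\]
Since $\sum_{k\in\mathbb Z}(1+|k|)^{-2}<3$, its conclusion holds for all $p$ at once with probability at least $1-\delta$. Assume this event.

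Given $W$ and parameters as in the theorem, choose $p$ by rounding $\kh_it_{i-1},\kj_i,a_i,b_i$ up to powers of two. Then $C(\alpha,\beta,a',b')\le4C$ and $|p_j|\le1+\log_2\Lambda$. Let $S\in\cS_p$ be the random sketch of $W$ from Lemma~\ref{lem:sketch}, and fix an example $(x,y)$. With probability at least $3/4$, $W$ is consistent with $S$ at $x$. When this happens:
\begin{enumerate}
\item if $(x,y)$ is a training example, then $(x,y)\in G_S$ by Lemma~\ref{lem:stable};
\item if $(x,y)$ is a mistake of $F_W$, then $(x,y)\notin G_S$, by taking $V=W$ in Definition~\ref{def:sketch}.
\end{enumerate}
Both conditions of Lemma~\ref{lem:occam} hold, so
\[
\Lzo(F_W)\le\frac2n\Big(\lceil8\log(4n)\rceil\,(2^{18}C^2+2r)\log(3d^3)+4r\log\big(3(2+\log_2\Lambda)^2\big)+\log\frac1\delta\Big).
\]
This is~\eqref{eq:fast}. For~\eqref{eq:slow}, use $\Lzo\le\sqrt{\Lzo}$ and note that $r+\log(1/\delta)=O(r^2\log(1/\delta))$ when $\delta\le1/2$.
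\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:simple}]
Take $A_i=B_i=0$, $\xi=1$, $t_i=t$, and $\sigma_{m\ot k}=\sigma$ for $k\le m$. Let $a_i,b_i$ be the matrix norms plus $r^{-3/2}$. Each $K_k$ has at most $r^2$ terms, each at most $\sigma$. Hence $\kj_i\le r^2\sigma$ and $\kh_i=O(\sigma/\gamma+r^3\sigma^2)$, so $C=O(C_0)$ in~\eqref{eq:fast}.
\end{proof}

\section{Missing Proofs in Section~\ref{sec:overview}}\label{app:occam}

\begin{proof}[Proof of Lemma~\ref{lem:occam}]
For a tuple $(G_1,\dots,G_N)\in\cG^N$, let $R$ be the set of examples lying in at most half of the $G_j$. Put $\tau\triangleq(N\log|\cG|+\log(1/\delta))/n$. A fixed set of mass greater than $\tau$ avoids the training set with probability at most $e^{-n\tau}=\delta/|\cG|^N$. So with probability at least $1-\delta$, every such $R$ that avoids the training set has $P(R)\le\tau$.

Assume this event. Let $F$ satisfy conditions 1 and 2, and let $E$ be its set of mistakes. Draw $G_1,\dots,G_N$ independently from the given distribution. By the inequality of \citet{hoeffding1963}, an average of $N$ independent indicators deviates from its mean by $1/4$ or more in a given direction with probability at most $e^{-N/8}\le1/(4n)$. Thus each training example lies in $R$, and each mistake lies outside $R$, with probability at most $1/(4n)$.

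It follows that $R$ meets the training set with probability at most $1/4$. Also $\E[P(E\setminus R)]\le P(E)/4$, so by Markov's inequality $P(E\setminus R)>P(E)/2$ has probability at most $1/2$. Some tuple avoids both events, and for it $P(E)\le2P(R)\le2\tau$.
\end{proof}

\section{Missing Proofs in Section~\ref{sec:sketch}}\label{app:sketch}

\begin{proof}[Proof of Lemma~\ref{lem:sketch}]
Call a matrix an \emph{atom} if it has at most one nonzero entry and that entry is an integer in $[-d,d]$. There are at most $3d^3$ atoms of each shape. Set
\[
s_i\triangleq\big\lceil2^{14}C^{4/3}(\alpha_ia_i)^{2/3}\big\rceil,\qquad
s_i'\triangleq\big\lceil2^{14}C^{4/3}(\beta_ib_i)^{2/3}\big\rceil,
\]
and let $\cS$ consist of all sketches of the form
\[
\hW_i=A_i+\frac{2a_i}{s_i}\,(\text{a sum of $s_i$ atoms}),\qquad
\tW_i=B_i+\frac{b_i}{s_i'}\,(\text{a sum of $s_i'$ atoms}).
\]
The bound on $|\cS|$ follows from $\sum_i(s_i+s_i')\le2^{14}C^2+2r$.

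\emph{Choice of $\tW_i$.} Round each entry of $W_i-B_i$ toward zero to a multiple of $b_i/s_i'$, and add back $B_i$. The result has the required form, because the integer multipliers have absolute sum at most $s_i'$. The rounding errors are at most $b_i/s_i'$ each and at most $b_i$ in total. Hence $\eta_i(W)\le\|W_i-\tW_i\|_F\le b_i/\sqrt{s_i'}$.

\emph{Choice of $\hW_i$.} Let $M\triangleq W_i-A_i$ have rows $M_\mu$. For each nonzero entry $M_{\mu\nu}$ put
\[
z_{\mu\nu}\triangleq\min\Big\{d,\Big\lceil\frac{\|M_\mu\|}{|M_{\mu\nu}|}\Big\rceil\Big\},\qquad
\pi_{\mu\nu}\triangleq\frac{|M_{\mu\nu}|}{2a_iz_{\mu\nu}} .
\]
All sums below run over nonzero entries. Since $1/z_{\mu\nu}\le1/d+|M_{\mu\nu}|/\|M_\mu\|$, we have $\sum_\nu|M_{\mu\nu}|/z_{\mu\nu}\le2\|M_\mu\|$, and therefore $\sum_{\mu,\nu}\pi_{\mu\nu}\le1$. With probability $\pi_{\mu\nu}$, let $Z$ be the atom with entry $\operatorname{sign}(M_{\mu\nu})z_{\mu\nu}$ at position $(\mu,\nu)$. With the remaining probability let $Z=0$. Then $\E[2a_iZ]=M$. As $z_{\mu\nu}|M_{\mu\nu}|\le2\|M_\mu\|$, every vector $u$ satisfies
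\[
\E\|2a_iZu\|^2=2a_i\sum_{\mu,\nu}z_{\mu\nu}|M_{\mu\nu}|\,u_\nu^2\le4a_i^2\|u\|^2 .
\]
Form $\hW_i$ from $s_i$ independent copies of $Z$, independently for each layer. Averaging divides the variance by $s_i$, so $\E\|(W_i-\hW_i)u\|^2\le4a_i^2\|u\|^2/s_i$.

\emph{Consistency.} Fix $x$. The vector $\hh_{2i-2}$ depends only on $\hW_1,\dots,\hW_{i-1}$. Conditioning on these matrices gives $\E\,\epsilon_i(W)\le2a_i/\sqrt{s_i}$. For $V=W$, the left side of~\eqref{eq:consistent} therefore has expectation at most
\[
\sum_i\Big(\frac{2\alpha_ia_i}{\sqrt{s_i}}+\frac{\beta_ib_i}{\sqrt{s_i'}}\Big)
\le\frac{1}{64\,C^{2/3}}\sum_i\Big((\alpha_ia_i)^{2/3}+(\beta_ib_i)^{2/3}\Big)=\frac1{64}.
\]
By Markov's inequality it exceeds $1/16$ with probability at most $1/4$.
\end{proof}

\section{Missing Proofs in Section~\ref{sec:stable}}\label{app:stable}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Let $V$ be consistent with $S$ at $x$. Write $h_k,\hh_k,v_k$ for the layers of $F_W,F_{\hW},F_V$ on $x$, and $Q_{m\ot k}$ for the Jacobians of $F_W$. Put $\epsilon_i\triangleq\epsilon_i(W)+\epsilon_i(V)$ and $\eta_i\triangleq\eta_i(W)+\eta_i(V)$. For $k=2i-1$, both sequences $u\in\{\hh,v\}$ satisfy
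\begin{equation}\label{eq:linear}
\|u_k-W_iu_{k-1}\|\le\epsilon_i\|\hh_{k-1}\|+\eta_i\|v_{k-1}-\hh_{k-1}\|.
\end{equation}
For $u=\hh$ this follows from the definition of $\epsilon_i(W)$. For $u=v$ it follows from~\eqref{eq:split} and the triangle inequality.

Define the first-order estimate of the error at layer $m$ by
\[
\rho_m\triangleq\sum_{i:\,2i-1\le m}\sigma_{m\ot 2i}\,t_{i-1}\epsilon_i,\qquad\text{so that }\rho_0=0.
\]
We need two facts about it. First, \eqref{eq:K} gives $\sigma_{m\ot k+1}\sigma_{k-1\ot 2i}\le K_k\sigma_{m\ot 2i}$ whenever $2i\le k\le m$. Multiplying by $t_{i-1}\epsilon_i$ and summing over these $i$,
\begin{equation}\label{eq:absorb}
\sigma_{m\ot k+1}\,\rho_{k-1}\le K_k\,\rho_m\qquad(1\le k\le m\le q).
\end{equation}
Second, adding~\eqref{eq:consistent} for $W$ and for $V$ gives $\sum_i(\kh_it_{i-1}\epsilon_i+\kj_i\eta_i)\le1/8$. Substituting~\eqref{eq:kh} and exchanging the sums over $i$ and $l$,
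\begin{equation}\label{eq:budget}
\frac{\rho_q}{\gamma}+\sum_{l=1}^{r-1}\frac{\rho_{2l}}{t_l}
+\sum_{l=1}^{r-1}\sphi K_{2l}\,\rho_{2l-1}+\sum_{i=1}^rK_{2i-1}\eta_i\le\frac18 .
\end{equation}

We now show by induction on $m$ that $\|u_m-h_m\|\le3\rho_m$ for both $u\in\{\hh,v\}$. This is trivial for $m=0$, so suppose it holds below $m$. Let $e_k\triangleq(u_k-h_k)-Q_{k\ot k}(u_{k-1}-h_{k-1})$. Since $u_0=h_0$, telescoping gives
\[
u_m-h_m=\sum_{k=1}^mQ_{m\ot k+1}\,e_k .
\]
For even $k\le m$, \eqref{eq:taylor} and the inductive hypothesis give $\|e_k\|\le\frac92\sphi\rho_{k-1}^2$. For odd $k=2i-1\le m$, we have $e_k=u_k-W_iu_{k-1}$. The inductive hypothesis and~\eqref{eq:budget} give $\|\hh_{k-1}\|\le t_{i-1}+3\rho_{2i-2}\le2t_{i-1}$ and $\|v_{k-1}-\hh_{k-1}\|\le6\rho_{k-1}$. So~\eqref{eq:linear} yields $\|e_k\|\le2t_{i-1}\epsilon_i+6\eta_i\rho_{k-1}$. Summing with weights $\sigma_{m\ot k+1}$, and applying~\eqref{eq:absorb} and then~\eqref{eq:budget},
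\[
\|u_m-h_m\|\le2\rho_m+6\rho_m\Big(\sum_{i=1}^rK_{2i-1}\eta_i+\sum_{l=1}^{r-1}\sphi K_{2l}\,\rho_{2l-1}\Big)\le3\rho_m .
\]
This completes the induction.

At the last layer, \eqref{eq:budget} gives $\|F_V(x)-F_W(x)\|\le3\rho_q\le3\gamma/8$. The margin of $F_V$ at $(x,y)$ is therefore at least $\gamma-3\gamma/4>0$. Since $V$ was an arbitrary consistent choice of weights, $S$ certifies $(x,y)$.
\end{proof}

\end{document}
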